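# Lower Bounds for Parameter-free Gradient Sliding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient sliding minimizes a convex sum $f+g$ with $O(K_f)$ calls to the oracle of $f$ and $O(K_g)$ calls to the oracle of $g$, where $K_f,K_g\ge1$ are the complexities of the two function classes taken alone. We show that this separation is impossible, once function values are counted, for any randomized method that knows neither the Lipschitz constant of $\nabla g$ nor the distance to a solution. Consider Euclidean problems of unrestricted dimension, with feasible queries and with $K_g$ at most a fixed absolute constant. For large $C$ and $K_f$, and for every Hölder exponent of $f$, the optimal worst-case number of calls to $g$ under a budget of $C(1+K_f)$ calls to $f$ is $\Theta(\log K_f/\log C+\log\log K_f)$. The upper bound is attained by a deterministic method that applies to two Hölder functions in any norm. If $f$ and $g$ are measured in two different Euclidean norms and both distances are unknown, the worst-case loss is multiplicative and can erase the entire benefit of sliding.

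**Key words.** composite optimization, gradient sliding, parameter-free method, lower complexity bound

**MSC codes.** 90C25, 90C60, 68Q17

## 1. Introduction

We study the oracle complexity of

$$\min_{x\in X}F(x):=f(x)+g(x),\tag{1.1}$$

where $X\subseteq\mathbb R^d$ is closed and convex, and $f,g:\mathbb R^d\to\mathbb R$ are convex functions with separate first-order oracles. Each $h\in\{f,g\}$ satisfies, for some $\nu_h\in[0,1]$ and $M_h>0$,

$$h(y)-h(x)-\langle h'(x),y-x\rangle\le\frac{M_h}{1+\nu_h}\|y-x\|^{1+\nu_h}\qquad\forall x,y\in\mathbb R^d,\ h'(x)\in\partial h(x).\tag{1.2}$$

When $\nu_g=1$ we write $L$ for $M_g$. Let $V$ be the Bregman divergence of a function $\omega$ that is 1-strongly convex on $X$. Let $x_0\in X$ be the initial point, let $x^*$ be a minimizer closest to it, and put $R=\sqrt{2V(x_0,x^*)}$. For a target accuracy $\varepsilon>0$, define

$$K_h(r)=\Big(\frac{M_hr^{1+\nu_h}}{\varepsilon}\Big)^{\frac2{1+3\nu_h}},\qquad K_h=K_h(R),\qquad q_h=\frac{2(1+\nu_h)}{1+3\nu_h}\in[1,2].$$

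Thus $K_h(tr)=t^{q_h}K_h(r)$. In high-dimensional Euclidean spaces, $K_h\ge 1$ is the optimal order of the number of calls for minimizing $h$ alone [5, 10]. Universal methods reach this order without knowing $(\nu_h,M_h)$ [11], and recent ones also adapt to unknown growth [6].

Gradient sliding, due to Lan [7] and Lan and Ouyang [8], solves (1.1) with $O(K_f)$ calls to $f$ and $O(K_g)$ calls to a smooth $g$ when the constants are known and $1\le K_g\le K_f$. Nguyen and Gasnikov [12] treat several Hölder components with known constants. The PFUGS method of Wu, Ouyang, Zhang, and Luo [14] obtains the separated *gradient* counts without knowing $\nu_f$, $M_f$, $L$, or $R$. It assumes that $L$ is at most the effective smoothness constant of $f$, starts from a lower estimate of $L$, and has an extra logarithmic term when $\nu_f=1$.

PFUGS also evaluates function values, and its theorems do not count them. In its first iteration it keeps halving an estimate of $L$ and spends a value of $g$ on each trial. When $g$ is nearly affine, the number of trials is governed by $\log K_f$ and not by $K_g$. For a least-squares term a value costs about as much as a gradient, so it matters whether these calls can be avoided.

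### 1.1. The cost of unknown constants and our contributions

We show that these calls cannot be avoided, and we determine how many are needed. Our lower bounds hold for randomized methods that query feasible points in a Euclidean space of sufficiently large dimension.

First, suppose that a method knows $\varepsilon$, $\nu_f$, and $M_f$, but neither $L$ nor $R$. If it always uses at most $C(1+K_f)$ calls to $f$, then for large $C$ and $K_f$ it needs

$$\Omega\Big(\frac{\log K_f}{\log C}+\log\log K_f\Big)\tag{1.3}$$

calls to $g$ in the worst case, even under the promise that $K_g$ is at most an absolute constant (Theorems 3.3 and 3.5). The first term is incurred on an instance with $g\equiv0$. The second persists under every finite budget for $f$. If either $L$ or $R$ is known, $O(1)$ calls to $g$ suffice on the same class. The hard instances satisfy the assumptions of [14]. The loss is additive, so it matters when $g$ is much flatter than $f$.

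Second, (1.3) is tight (Corollary 4.3). The matching algorithm allows both functions to be Hölder and works in any norm. With its default setting it uses $O(1+K_f)$ and $O(1+K_g)$ subgradients, with absolute constants, and pays the additional cost in function values only (Theorem 4.2). It needs neither the ordering assumption nor the initial estimate of [14].

Third, suppose that $f$ and $g$ are measured in two known Euclidean norms. If the ratio of the two distances to a solution is known, each function can be charged according to its own norm and distance, up to additive logarithms. Otherwise the distances must be inflated by factors whose product is, in the worst case, of the order of the distortion between the norms (Theorem 5.1). In the extreme case, a component of complexity $O(1)$ is called as often as in a method that does not slide.

The closest lower bounds that we know concern a single oracle. Carmon and Hinder [4] and Attia and Koren [1] bound the price of adaptivity for stochastic problems. Mishchenko and Defazio [9] give a double-logarithmic lower bound for nonsmooth problems with unknown distance. Yang and Yang [15] show that an unknown scale obstructs deterministic gradient-norm minimization. The second term of (1.3) is a search cost of this kind. The first term and the two-norm bound come from having to divide calls between two exact oracles.

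### 1.2. Organization

Section 2 describes the oracle model and two tools. Section 3 proves the lower bounds in one norm, and Section 4 gives the matching algorithm. Section 5 treats two norms, and Section 6 concludes. Two routine proofs are in the appendix. Throughout, $\log$ has base two and $a_+=\max\{a,0\}$.

## 2. Preliminary: oracle model and smoothed maxima

A *method* performs an infinite sequence of steps. At each step it chooses a point of $X$ as a measurable function of its random seed and the earlier answers. It then calls $f$ there, calls $g$ there, or proposes the point at no cost. Two proposals are never consecutive. A call returns the value and a subgradient.

Let $N_h$ be the number of calls to $h$ made before the first step whose point is an $\varepsilon$-solution, counting all calls if there is no such step. The method *solves an instance within $(n_f,n_g)$* if such a step exists, $N_f\le n_f$, and $N_g\le n_g$. It does not have to recognize the solution. Budgets never depend on $d$ or $X$.

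In all lower bounds, $x_0=0$ and $X$ is a Euclidean ball centered at $0$ that contains the unconstrained minimizers in question. Its radius $\rho$ may be any sufficiently large number, and the dimension is chosen last. All hard functions are differentiable.

Given finitely many affine functions $\ell_i$, called *pieces*, and weights $\eta_i>0$, their *smoothed maximum* is

$$S(x)=\max\Big\{\sum_i\Big(p_i\ell_i(x)-\frac{\eta_i}2p_i^2\Big):\ p\ge0,\ \sum_ip_i=1\Big\}.$$

The unique maximizer is

$$p_i=(\ell_i(x)-\mu)_+/\eta_i,\tag{2.1}$$

where $\mu$ is determined by $\sum_ip_i=1$. The function $S$ is convex and $\nabla S(x)=\sum_ip_i\nabla\ell_i$. A piece is *inactive* at $x$ if $p_i=0$. Deleting inactive pieces changes neither $S(x)$ nor $\nabla S(x)$.

**Lemma 2.1.** *In the Euclidean norm, the following statements hold.*

(a) $\max_i(\ell_i-\eta_i/2)\le S\le\max_i\ell_i$.

(b) *If $\ell_i(x)\le\ell_j(x)-\eta_j$ for some $j$, then $\ell_i$ is inactive at $x$.*

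(c) *If $\nu\in[0,1]$, the vectors $\nabla\ell_i$ are mutually orthogonal, and $\|\nabla\ell_i\|\le\eta_i^{\nu/(1+\nu)}$, then $S$ satisfies (1.2) with exponent $\nu$ and constant $2$.*

(d) *$\nabla S$ is Lipschitz with constant $\sum_i\|\nabla\ell_i\|^2/\eta_i$.*

**Lemma 2.2.** *Let $u_1,\dots,u_m$ be a uniformly random orthonormal frame in $\mathbb R^d$, $d>m$, and let $\zeta$ be independent of it. Let $x^{(1)},\dots,x^{(n)}$ be random points of norm at most $\rho$, and let $k_1,\dots,k_n$ be random indices. Suppose that the event $\{k_j=k\}$, and the point $x^{(j)}$ on that event, are determined by $(\zeta,u_1,\dots,u_k)$. Then*

$$\Pr\big(|\langle u_i,x^{(j)}\rangle|>\delta\text{ for some }j\text{ and some }i>k_j\big)\le\frac{nm\rho^2}{\delta^2(d-m)}.$$

Local smoothing of a maximum of linear forms is the technique of Guzmán and Nemirovski [5]. Lemma 2.2 is the usual random rotation argument, as in Woodworth and Srebro [13]. We use unequal weights $\eta_i$ to make one function hard on many scales at once.

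## 3. Lower bounds in a single norm

Fix $\nu\in[0,1]$ and $M,\varepsilon>0$, and let $c_0=2\cdot10^6$. Let $\mathcal P$ be the class of Euclidean instances, of any dimension, such that:

- $x_0=0$, and $X$ is a ball centered at $0$ that contains a minimizer of $F$ over $\mathbb R^d$;
- $(\nu_f,M_f)=(\nu,M)$;
- $\nu_g=1$ and $K_g\le c_0$.

Here $V(x,u)=\frac12\|u-x\|^2$, so $R=\|x^*\|$. The method is given $\nu$, $M$, $\varepsilon$, and $X$.

Rescaling the values and the variable leaves $K_f$ and $K_g$ unchanged. We therefore take $\varepsilon=1$ and $M=2$, and write $q=q_f$. Then $K_f\le4R^q$. The standing assumption of [14] becomes $L\le a^a2^{2/(1+\nu)}$ with $a=(1-\nu)/(1+\nu)$. It holds whenever $L\le1$, which is the case in all instances of this section.

### 3.1. A function that is hard at every distance

Let $T\ge2$ be an integer, let $\delta=1/(2T)$, and let $u_1,\dots,u_T,w$ be orthonormal. Write

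$$x_i=\langle u_i,x\rangle,\qquad y=\langle w,x\rangle,\qquad m_i=i^{-\nu/(1+\nu)},\qquad b(n)=2\log n.$$

Let $f$ be the smoothed maximum of

$$\ell_i(x)=-b(i)-m_ix_i\quad(1\le i\le T),\qquad \ell_{T+1}=-b(T+1),$$

with weights $\eta_i=1/i$, and let $f_k$ use only the first $k$ pieces. By Lemma 2.1(c), $f$ satisfies (1.2) with $M_f=2$.

For an integer $n\ge1$, let $x^{[n]}$ be the point in the span of the $u_i$ with coordinates $(b(n)-b(i))_+/m_i$. Since $\sum_{i\le n}\ln^2(n/i)\le2n$,

$$\|x^{[n]}\|\le5n^{1/q},\qquad\text{and}\qquad f(x^{[n]})\le-b(n)\quad\text{if }n\le T+1.\tag{3.1}$$

So each doubling of the number of known directions gains a constant multiple of $\varepsilon$, at a distance $r$ for which $K_f(r)$ is at most a constant multiple of that number.

**Lemma 3.1.**

(a) *Suppose that $k\le T$ and $|x_i|\le\delta$ for all $i\ge k$. Then $f$ and $f_k$ have the same value and gradient at $x$. If also $k\le T/2$, then $f(x)>\inf f+1$.*

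(b) *Suppose that $f(x)\ge1-b(n)$, and let $x'=\sum_i\min\{(x_i)_+,x_i^{[n]}\}u_i$. Then $f(x')\le f(x)$ and $\|x'\|\le5n^{1/q}$.*

(c) *The instance $(f,0)$ has a minimizer, and $K_f\le400T$.*

*Proof.* (a) We have $b(k+1)-b(k)\ge2/k$. For $i>k$ this gives
$$\ell_i(x)\le\ell_k(x)+2\delta-2/k\le\ell_k(x)-\eta_k,$$
so Lemma 2.1(b) applies. If $k\le T/2$, then $f(x)\ge-b(k)-1$, whereas $\inf f\le-b(T+1)<-b(k)-2$.

(b) By (2.1), $f(x)=\mu+\frac12\sum_i\eta_ip_i^2\le\mu+\frac12$, so $\mu>-b(n)$. Capping each $x_i$ at $x_i^{[n]}$ changes only pieces whose values, before and after, are at most $-b(n)$. These pieces stay inactive, so the value of $f$ is unchanged. Replacing negative coordinates by zero can then only decrease the pieces. The norm bound follows from (3.1).

(c) Everywhere $f\ge-b(T+1)-\frac12\ge1-b(4T)$. By (b) and compactness, $f$ has a minimizer of norm at most $5(4T)^{1/q}$. ∎

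We now add a smooth term that stays invisible until $t$ directions are known. For an integer $t$ with $6\le t\le T/8$, define

$$z(x)=\frac1t\sum_{t<i\le2t}m_ix_i,\qquad\sigma=t^{-1/q},\qquad g_t(x)=(z-\sigma y-1)_+^2+(z-6)_+^2.$$

The second square keeps a minimizer near the origin. The first square forces it to have a component along $w$, a direction about which $f$ gives no direct information.

**Lemma 3.2.** *The instance $(f,g_t)$ has the following properties.*

(a) *If $|y|\le\delta$ and $|x_i|\le\delta$ for all $i>t$, then $g_t(x)=0$ and $\nabla g_t(x)=0$.*

(b) *No point with $|y|\le\delta$ is a 1-solution.*

(c) *A minimizer exists, and $L\le1$, $K_g\le c_0$, $K_f\le c_0t$.*

*Proof.* In (a) we have $z\le\delta$ and $z-\sigma y\le2\delta\le1$, which proves the claim.

Averaging the lower bounds of Lemma 2.1(a) over $t<i\le2t$ gives

$$f(x)\ge-b(2t)-z(x)-\tfrac12.\tag{3.2}$$

If $|y|\le\delta$, it follows that
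$$F(x)\ge-b(2t)-z-\tfrac12+(z-\tfrac32)_+^2\ge-b(2t)-\tfrac94.$$
At $x^{[8t]}+(6/\sigma)w$ we have $z\le6$ and $g_t=0$, so $F\le-b(2t)-4$. This proves (b).

For (c), take any $x$ with $F(x)\le-b(2t)-4$. Then (3.2) gives $(z-6)_+^2\le z-\frac72$, so $z\le9$ and $f(x)\ge1-b(128t)$. Also $f(x)\le-b(2t)-4$, so Lemma 2.1(a) forces $x_i>0$ for $i\le2t$. Hence the point $x'$ of Lemma 3.1(b), with $n=128t$, satisfies $z(x')\le z(x)$.

The point $x''=x'+(9/\sigma)w$ therefore has $F(x'')\le F(x)$ and $\|x''\|\le650t^{1/q}$. By compactness a minimizer exists and $R\le650t^{1/q}$, so $K_f\le4\cdot650^2t\le c_0t$. Finally $\|\nabla z\|\le\sigma$ and $\nabla z\perp w$. We may thus take $L=6\sigma^2\le6/t\le1$, and then $K_g=R\sqrt L\le650\sqrt6$. ∎

### 3.2. The cost of monitoring $g$

A method that has seen only zeros from $g$ does not know its own budget for $f$, since the instance may be any $(f,g_t)$. It must return to $g$ before each of the corresponding budgets runs out.

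**Theorem 3.3.** *Let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\varphi(K)\ge K$. Put $t_1=6$ and $t_{j+1}=\lfloor\varphi(c_0t_j)\rfloor$, and fix $J\ge1$. Suppose that a method solves every instance of $\mathcal P$ with $K_f\le c_0t_{J+1}$ within $(\varphi(K_f),\infty)$, with probability at least $2/3$. Then one of these instances has $g\equiv0$ and*

$$\mathbb E\min\{N_g,J\}\ge J/2.$$

*Proof.* Take $T=2t_{J+1}+2$, which is at least $8t_J$, and draw the frame $u_1,\dots,u_T,w$ uniformly. For a large enough ball $X$, Lemmas 3.1 and 3.2 show that $(f,0)$ and $(f,g_{t_1}),\dots,(f,g_{t_J})$ lie in $\mathcal P$ and have $K_f\le c_0t_{J+1}$.

Define an *ideal run* by answering the $k$th call to $f$ with $f_k$, and every call to $g$ with zero. Stop as soon as the method issues its $J$th call to $g$ or its $(t_{J+1}+1)$st call to $f$. The run has at most $2(t_{J+1}+J+1)$ steps. Let $N\le J$ be its number of calls to $g$.

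Let $E$ be the event that every point of the ideal run that is preceded by exactly $k$ calls to $f$ satisfies $|y|\le\delta$ and $|x_i|\le\delta$ for all $i>k$. By Lemma 2.2, $\Pr(E)\ge5/6$ when $d$ is large. On $E$, induction with Lemma 3.1(a) shows that the ideal run is an initial part of the true run on $(f,0)$ and contains no 1-solution of that instance. Hence, for $(f,0)$,

$$\min\{N_g,J\}\ge N\,\mathbf 1_E.\tag{3.3}$$

Let $A_j$ be the event that $N=J$ or that some call to $g$ in the ideal run is preceded by exactly $k$ calls to $f$, where $t_j<k\le t_{j+1}$. These ranges are disjoint, so

$$N\ge\sum_{j=1}^J\mathbf 1_{A_j}.\tag{3.4}$$

Suppose that $E$ holds and $A_j$ fails. Since $N<J$, the ideal run contains all steps preceded by at most $t_{j+1}$ calls to $f$. Each call to $g$ among these steps is preceded by at most $t_j$ calls to $f$, so by Lemma 3.2(a) the zero answer is also correct for $g_{t_j}$. These steps therefore coincide with the true run on $(f,g_{t_j})$. By Lemma 3.2(b), none of their points is a 1-solution. By Lemma 3.2(c), the budget for this instance allows at most $t_{j+1}$ calls to $f$, so the method fails on it.

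Thus $\Pr(E\setminus A_j)\le1/3$, and $\Pr(E\cap A_j)\ge1/2$. By (3.3) and (3.4), the asserted bound holds on average over the frame. It therefore holds for some frame. ∎

Since $J$ is arbitrary, no method whose calls to $f$ are bounded by a finite nondecreasing function of $(K_f,K_g)$ can bound its calls to $g$ by such a function of $K_g$ alone. In particular, a method that never uses values of $g$ and makes $O(1+K_f)$ calls to $f$ needs $\Omega(\log K_f)$ *gradients* of $g$ on $\mathcal P$. Function values are thus essential for a gradient bound like that of [14].

### 3.3. The cost of locating the scale

With a large budget for $f$, a method can call $g$ rarely. When it finally sees that $g$ is not zero, it must still find the scale at which $g$ starts to matter. An exact answer could reveal that scale at once, so we hide it behind a hierarchy of steeper pieces.

Fix $k\ge1$, bits $\xi_1,\dots,\xi_k$, and a unit vector $w\in\mathbb R^d$. For $x=(s,x')\in\mathbb R\times\mathbb R^d$, write $y=\langle w,x'\rangle$. Define

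$$\lambda_i=3\cdot8^{k-i},\qquad v_0=1,\qquad v_i=v_{i-1}+5\xi_i\lambda_i,\qquad W_i=[e^{v_i},e^{v_i+4\lambda_i}].$$

Then $0\le v_k-v_i\le\frac57\lambda_i$. Given $\xi_1,\dots,\xi_{i-1}$, the two possible intervals $W_i$ are disjoint.

Let $f(x)=-\ln(1+s)$ for $s\ge0$ and $f(x)=-s$ for $s<0$. Its derivative is 1-Lipschitz with values in $[-1,0]$, so (1.2) holds with $M_f=2$ for every $\nu$. Put $a_i=e^{\lambda_i-v_i}$ and $s_i=e^{v_i+3\lambda_i}$. Let $g$ be the smoothed maximum of:

- the constant $0$, with weight $1$;
- the pieces $\ell_i=a_i(s-s_i)$, with weights $\eta_i=a_is_i=e^{4\lambda_i}$, for $0\le i\le k$;
- the piece $\ell_*=e^{-v_k}(s-y)-3$, with weight $1$.

**Lemma 3.4.**

(a) *If $|y|\le1$ and $s\notin W_i$, then $\ell_*$ and all $\ell_j$ with $j>i$ are inactive.*

(b) *No point with $|y|\le1$ is a 1-solution.*

(c) *A minimizer exists, and $L\le1$, $K_g\le c_0$, $K_f\le\exp(9\cdot8^k)$.*

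*Proof.* (a) If $s<e^{v_i}$, then $s\le e^{v_k}\le s_j/2$ for every $j$. All nonconstant pieces are then at most $-1$, and hence inactive. If $s>e^{v_i+4\lambda_i}$, then $s\ge4s_i$, so $\ell_i-\eta_i\ge a_is/2$. This exceeds both $a_js\ge\ell_j$ for $j>i$ and $e^{-v_k}s\ge\ell_*$. Lemma 2.1(b) gives the claim.

(b) Let $|y|\le1$. For $s<0$ we have $F\ge-\frac12$. For $s\ge0$, put $\tau=(1+s)e^{-v_k}$. Then
$$F\ge f+\ell_*-\tfrac12\ge-v_k-\ln\tau+\tau-2e^{-v_k}-\tfrac72\ge-v_k-\tfrac72.$$
At $s=y=s_k$ all pieces are nonpositive, so $F\le-\ln s_k=-v_k-9$.

(c) For fixed $s$, the choice $x'=sw$ minimizes $F$, because it makes $\ell_*$ inactive. If $F\le-\ln s_k$, then $s>0$ and
$$\eta_k\big(s/s_k-\tfrac32\big)\le\ln\big((1+s)/s_k\big)\le s/s_k,$$
which gives $s\le2s_k$. So a minimizer exists and $R\le3e^{v_k+9}$. By Lemma 2.1(d), the Lipschitz constant of $\nabla g$ is at most
$$e^{-2v_k}\Big(2+\sum_ie^{-4\lambda_i/7}\Big)\le3e^{-2v_k}=:L\le1.$$
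Hence $K_g\le3\sqrt3\,e^9\le c_0$. Since $v_k\le1+3\cdot8^k$, we also have $K_f\le36e^{2v_k+18}\le\exp(9\cdot8^k)$. ∎

**Theorem 3.5.** *Let $n_f$ be any finite number. If a method solves every instance of $\mathcal P$ with $K_f\le\exp(9\cdot8^k)$ within $(n_f,n_g)$, with probability at least $2/3$, then $n_g\ge k/4$.*

*Proof.* Draw the bits and $w$ uniformly and independently. We define an ideal run in which $i$ bits have been revealed, starting from $i=0$. Calls to $f$ are answered exactly. At a call to $g$, reveal one more bit as long as $i<k$ and $s\in W_i$. If $i$ reaches $k$, stop the run. Otherwise answer using only the constant piece and $\ell_0,\dots,\ell_i$. Also stop, without answering, at the first call that exceeds a budget.

After a bit is revealed, $s$ lies in the new interval with conditional probability at most $1/2$. A call therefore reveals at most two bits in expectation. By Markov's inequality, $i$ reaches $k$ with probability at most $2n_g/k$.

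The ideal run has a bounded number of steps and does not depend on $w$. By Lemma 2.2, for large $d$ all its points satisfy $|y|\le1$ with probability at least $5/6$. If this happens and $i$ stays below $k$, Lemma 3.4 shows that the ideal run is the true run and contains no 1-solution. Thus $2/3\le2n_g/k+1/6$. ∎

## 4. A matching algorithm

We return to a general norm, a general Bregman divergence, and arbitrary $\nu_f,\nu_g\in[0,1]$.

### 4.1. A sliding subroutine with two meshes

The subroutine takes a trial radius $r$ and builds a piecewise constant path $x:(0,1]\to X$. Each function partitions $(0,1]$ into its own dyadic intervals and is linearized once per interval. Mixtures of Bregman divergences on several time scales were used by Zhang and Jaillet [16], and the slack in the test below follows Nesterov [11].

All averages are taken with respect to the measure $d(\tau^2)$. Let $\bar x(\tau)$ be the average of the path on $(0,\tau]$, with $\bar x(0)=x_0$. For an interval $I=(\tau,\tau']$, let $|I|=\tau'-\tau$ and $A_I=\tau'^2-\tau^2$. Let $\tilde x_I$ and $U_I(u)$ be the averages over $I$ of $x(\cdot)$ and $V(x(\cdot),u)$.

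We write $I^-$ for the preceding interval of the same function. If $I$ starts at $0$, we set $\tilde x_{I^-}=x_0$ and $U_{I^-}=V(x_0,\cdot)$.

**Algorithm 4.1 (subroutine $\mathcal A(r)$).** Set $\gamma=\varepsilon/(2r^2)$, $\tau=0$, and $n_f=n_g=1$. While $\tau<1$, repeat the following steps.

1. For each $h$ with no open interval, open $I=(\tau,\tau']$ with $\tau'=\tau+1/n_h$. Let $l_I$ be the linearization of $h$ at $\big(\tau^2\bar x(\tau)+A_I\tilde x_{I^-}\big)/\tau'^2$.

2. Advance $\tau$ to the nearer right endpoint of the two open intervals. On the part just traversed, set the path equal to
$$\operatorname*{argmin}_{u\in X}\ \sum_{I\text{ open}}\Big(l_I(u)+\frac\gamma{A_I}U_{I^-}(u)\Big).\tag{4.1}$$

3. Test the open intervals that end at $\tau$, the shorter one first and that of $f$ first in a tie. Close an interval $I$ of $h$ if
$$\tau^2\big[h(\bar x(\tau))-l_I(\bar x(\tau))\big]\le\frac\gamma2\|\tilde x_I-\tilde x_{I^-}\|^2+\frac\varepsilon4|I|.\tag{4.2}$$
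Otherwise $h$ *fails*. In that case double $n_h$, erase the path on $I$ and all intervals of either function contained in $I$, move $\tau$ to the left endpoint of $I$, and return to step 1.

Output $\bar x(1)$.

Each $U_{I^-}$ equals $\omega$ plus an affine function, so (4.1) is an ordinary prox step. Dyadic intervals are nested or disjoint. When $I$ fails, the other function therefore either has an open interval strictly containing $I$, which is kept, or has intervals that tile $I$, which are erased. In both cases the intervals opened next are again dyadic, and the surviving closed intervals still satisfy (4.2).

**Proposition 4.1.** *The output of $\mathcal A(r)$ satisfies $F(\bar x(1))\le F(u)+\varepsilon$ for every $u\in X$ with $2V(x_0,u)\le r^2$. The subroutine makes at most $8\max\{1,128K_h(r)\}$ calls to $h$. If $K_h(r)\le1/64$, then $h$ never fails and is linearized only at $x_0$.*

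*Proof.* Consider a test for $h$. Drop the subscript $h$, and put $n=1/|I|$ and $D=\|\tilde x_I-\tilde x_{I^-}\|$. The point $\bar x(\tau)$ is at distance $A_ID/\tau^2\le2D/(n\tau)$ from the point of linearization. By (1.2) and $2^{1+\nu}\le2(1+\nu)$, the left side of (4.2) is at most $2M(D/n)^{1+\nu}$. The right side is
$$\frac\varepsilon4\Big(\frac{D^2}{r^2}+\frac1n\Big)\ge\frac\varepsilon4\Big(\frac Dr\Big)^{1+\nu}n^{-(1-\nu)/2}.$$
The test therefore passes whenever $n\ge64K_h(r)$. This proves the last assertion, and shows that $n_h$ never exceeds $\bar n=\max\{1,128K_h(r)\}$.

At any time, at most $\bar n$ intervals of $h$ are present. Its own failures erase at most $\log\bar n$ intervals. A failure of the other function on an interval of length $2^{-j}$ erases at most $2^{-j}\bar n$ intervals of $h$, and occurs at most once for each $j\ge0$. So $h$ opens at most $4\bar n$ intervals. Each costs one linearization and at most one test, which proves termination and the bound on calls.

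It remains to bound the error. At every time, the final path $x$ and the two final intervals containing that time satisfy the optimality condition of (4.1):
$$\sum_I\Big(l_I(x)+\frac\gamma{A_I}\big[U_{I^-}(x)+V(x,u)\big]\Big)\le\sum_I\Big(l_I(u)+\frac\gamma{A_I}U_{I^-}(u)\Big).$$
Integrate against $d(\tau^2)$. The terms $U_{I^-}(u)-U_I(u)$ telescope along each of the two partitions. By strong convexity and Jensen's inequality, the average of $U_{I^-}(x(\cdot))$ over $I$ is at least $\frac12\|\tilde x_I-\tilde x_{I^-}\|^2$. Since linearizations are minorants, summing over both partitions gives

$$\sum_I\Big(A_Il_I(\tilde x_I)+\frac\gamma2\|\tilde x_I-\tilde x_{I^-}\|^2\Big)\le F(u)+2\gamma V(x_0,u).\tag{4.3}$$

For an interval $I=(\tau,\tau']$ of $h$ we have $\tau'^2\bar x(\tau')=\tau^2\bar x(\tau)+A_I\tilde x_I$. Together with (4.2) and $l_I\le h$, this yields
$$\tau'^2h(\bar x(\tau'))-\tau^2h(\bar x(\tau))\le A_Il_I(\tilde x_I)+\frac\gamma2\|\tilde x_I-\tilde x_{I^-}\|^2+\frac\varepsilon4|I|.$$
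Summing over both partitions and using (4.3), we obtain $F(\bar x(1))\le F(u)+\varepsilon V(x_0,u)/r^2+\varepsilon/2$. ∎

### 4.2. Proposed parameter-free method and its complexity

The linearizations at $x_0$ are computed once and reused. Let $G=\|f'(x_0)+g'(x_0)\|_*$. If $G=0$, then $x_0$ is optimal. Otherwise put $r_i=2^i\varepsilon/G$.

A *probe* at index $i$ is a run of $\mathcal A(r_i)$ that is abandoned if $g$ fails. It uses at most one value of $g$ and no new subgradient of $g$. The main procedure combines probes with unbounded search [2]. Bisection over scales was used for stepsize tuning in [3].

**Algorithm 4.2 (main procedure).** The inputs are $\varepsilon$ and an integer $B\ge1$, with default $B=1$. The output of every completed run is proposed.

1. Set $i=0$. Probe $j=i+\min\{B,i+1\}$. If the probe completes, set $i=j$ and probe again by the same rule. Otherwise go to step 2.
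2. While $j>i+1$, probe $\lfloor(i+j)/2\rfloor$. Replace $i$ by this index if the probe completes, and replace $j$ by it otherwise.
3. Run $\mathcal A(r_j),\mathcal A(r_{j+1}),\dots$ to completion.

**Theorem 4.2.** *Let $Q=GR/\varepsilon$ and $\Lambda=B^{-1}\log(2+Q)+\log\log(4+Q)$. Algorithm 4.2 finds an $\varepsilon$-solution with the following numbers of evaluations, where all constants are absolute.*

| | subgradients | values |
|---|---|---|
| $f$ | $O(1+4^BK_f)$ | $O(4^BK_f+\Lambda+\log(2+K_g))$ |
| $g$ | $O(1+K_g)$ | $O(K_g+\Lambda)$ |

*If $x^*$ minimizes $F$ over $\mathbb R^d$, then $Q\le4(1+K_f+K_g)^2$.*

*Proof.* If $R\le r_0$, then $x_0$ is an $\varepsilon$-solution by convexity. Otherwise let $i^*=\lceil\log Q\rceil$, so that $R\le r_{i^*}<2R$. By Proposition 4.1, it suffices to count evaluations until the first completed run with index at least $i^*$.

Until then, each completed probe in step 1 doubles $i+1$ or increases $i$ by $B$, and step 2 starts with $j-i\le i^*$. There are thus $O(1+i^*/B+\log i^*)=O(\Lambda)$ probes. Their indices are distinct and smaller than $i^*+B$. Since $K_f(r_i)$ grows by a factor between $2$ and $4$ with each index, the probes make $O(\Lambda+4^BK_f)$ calls to $f$. They also use $O(\Lambda)$ values of $g$.

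If step 3 is reached, then $j\le i^*$ and $g$ has failed at index $j$, so $K_g(r_j)>1/64$. Step 3 then consists of $O(\log(2+K_g))$ runs. Summing geometric series, they make $O(K_g)$ calls to $g$ and $O(K_f+\log(2+K_g))$ calls to $f$.

New subgradients of $f$ are needed only in runs with $K_f(r_i)>1/64$, and each index is used at most twice. This gives the remaining entry of the table.

Finally, let $x^*$ be an unconstrained minimizer and put $H=\sum_hM_hR^{1+\nu_h}$. There are subgradients of $f$ and $g$ at $x^*$ that sum to zero, so (1.2) gives $F(x_0)\le F(x^*)+H$. A step of length $R$ from $x_0$, in a direction of steepest descent of the linearization, gives $F(x^*)\le F(x_0)-GR+H$. Hence $Q\le2H/\varepsilon\le4(1+K_f+K_g)^2$. ∎

**Corollary 4.3.** *Let $N^*(K,C)$ be the least $N$ such that some method solves every instance of $\mathcal P$ with $K_f\le K$ within $(C(1+K_f),N)$, with probability at least $2/3$. For all $K$ and $C$ larger than an absolute constant,*

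$$N^*(K,C)=\Theta\Big(\frac{\log K}{\log C}+\log\log K\Big),$$

*uniformly in $\nu$, $M$, and $\varepsilon$. The upper bound is attained by a deterministic method.*

*Proof.* On $\mathcal P$, Algorithm 4.2 makes at most $c\,4^B(1+K_f)$ calls to $f$, where $c$ is absolute. Taking $B=\lfloor\frac12\log(C/c)\rfloor$ in Theorem 4.2 gives the upper bound.

For the lower bound, use Theorem 3.3 with $\varphi(t)=C(1+t)$. Then $t_{J+1}\le6(2c_0C)^J$, so we may take
$$J=\Big\lfloor\frac{\log(K/(6c_0))}{\log(2c_0C)}\Big\rfloor.$$
If $J\ge1$, the theorem gives $J/2\le\mathbb E\min\{N_g,J\}\le N^*+J/3$. Thus $N^*\ge J/6$ in all cases. Theorem 3.5 gives $N^*\ge\frac14\lfloor\log_8((\ln K)/9)\rfloor$. Adding the two bounds proves the claim. ∎

Both unknowns are needed for this result. If $R$ is known, the single run $\mathcal A(R)$ makes $O(1+K_g)$ calls to $g$. If $L$ is known, one can run $\mathcal A(r_1),\mathcal A(r_2),\dots$ and skip the test of $g$ whenever $K_g(r_i)\le1/64$, since it is certain to pass. This also makes $O(1+K_g)$ calls to $g$. On $\mathcal P$, both variants make $O(1+K_f)$ calls to $f$.

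## 5. A lower bound for two norms

PFUGS measures both functions in one prescribed norm. Suppose instead that $f$ and $g$ satisfy (1.2) in known Euclidean norms $\|\cdot\|_f$ and $\|\cdot\|_g$, where

$$\|x\|_g\le\alpha\|x\|_f,\qquad\|x\|_f\le\beta\|x\|_g,\qquad\alpha,\beta\ge1.\tag{5.1}$$

The distortion between the norms is then at most $\alpha\beta$. Let $x_0=0$, let $x^*\in X$ be an unconstrained minimizer, and put $R_h=\|x^*\|_h$. The separated counts would now be $K_f(R_f)$ and $K_g(R_g)$.

For $\theta>0$, apply Theorem 4.2 with $B=1$ to the norm $(\|x\|_f^2+\theta^2\|x\|_g^2)^{1/2}$. Up to constant factors and additive logarithms, the numbers of calls are

$$K_f(R_f+\theta R_g)\qquad\text{and}\qquad K_g(R_g+R_f/\theta).\tag{5.2}$$

If the ratio $R_f/R_g$ is known, setting $\theta$ to this ratio gives the separated counts. If it is not, choose any $\alpha',\beta'\ge1$ with $\alpha'\beta'=\alpha\beta$. Then $\theta=\alpha'/\alpha$ gives the counts $K_f(\alpha'R_f)$ and $K_g(\beta'R_g)$. We show that this trade-off is optimal in the worst case.

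To rule out effects caused by the choice of a minimizer, say that an instance *has distances $(R_f,R_g)$* if some unconstrained minimizer in $X$ satisfies $\|x\|_h\le R_h$ for both $h$, and every minimizer satisfies $\|x\|_h\ge R_h/13$ for both $h$.

**Theorem 5.1.** *Let $\nu_f,\nu_g\in[0,1]$, $M_f=M_g=2$, and $\varepsilon=1$. Let $\alpha,\beta\ge1$ and $r\ge25\max\{\alpha,\beta\}$. In sufficiently large dimension there are a ball $X$ and Euclidean norms satisfying (5.1) such that, for every method given all these data, at least one of the following holds.*

(i) *On some instance with distances $(r,r/\beta)$, we have $N_g\ge K_g(r)/2500$ with probability at least $2/5$.*

(ii) *On some instance with distances $(r/\alpha,r)$, we have $N_f\ge K_f(r)/2500$ with probability at least $2/5$.*

*Proof.* For $x=(s,y,z)\in\mathbb R\times\mathbb R^d\times\mathbb R^d$, set
$$\|x\|_f^2=s^2+\|y\|^2+\|z\|^2/\alpha^2,\qquad\|x\|_g^2=s^2+\|y\|^2/\beta^2+\|z\|^2.$$
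These norms satisfy (5.1). Let $T_h=\lceil(r/25)^{q_h}\rceil$. Then $K_h(r)\le2500T_h$ and $r/25\le T_h^{1/q_h}\le2r/25$.

*The instances.* Given an exponent $\nu$ and an orthonormal frame $u_1,\dots,u_T$, put $m=T^{-\nu/(1+\nu)}$. Define the *open chain* $P(t,y)$ as $t$ plus the smoothed maximum of the piece $-t$, with weight $1$, and the pieces
$$-2i/T-m\langle u_i,y\rangle\qquad(1\le i\le T),$$
with weights $1/T$. The *closed chain* has one more piece, the constant $-2(T+1)/T$, with weight $1/T$. By Lemma 2.1, both chains satisfy (1.2) with constant $2$ and are at least $-\frac12$. They equal $-\frac12$ when all pieces other than $-t$ are at most $-t-1$.

Using two independent uniform frames, let
$$f(x)=P_f(4+s,y),\qquad g(x)=P_g(4-s,z),$$
where $P_h$ has parameters $(\nu_h,T_h)$. These functions satisfy (1.2) in their respective norms. In instance I, $P_f$ is open and $P_g$ is closed. In instance II the roles are reversed.

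*Their distances.* In instance I, let $u_i$ and $m$ belong to $P_f$. The point with $s=5$, $y=(10/m)\sum_iu_i$, and $z=0$ has $f=g=-\frac12$, so it is a minimizer. It satisfies $\|y\|=10T_f^{1/q_f}\le4r/5$, and therefore $\|x\|_f\le r$ and $\|x\|_g\le r/\beta$.

Conversely, every minimizer has $f=g=-\frac12$. The constant piece gives $g\ge-s-\frac12$, so $s\ge0$. Lemma 2.1(a) applied to $f$ then gives $m\langle u_i,y\rangle\ge2$ for every $i$, so $\|y\|\ge2r/25$. Thus instance I has distances $(r,r/\beta)$. By symmetry, instance II has distances $(r/\alpha,r)$.

*Indistinguishability.* In an ideal run, answer the $k$th call to either function using only its piece $-t$ and its first $k$ chain pieces. Stop when the method issues its $T_f$th call to $f$ or its $T_g$th call to $g$. This run is the same for both instances.

Let $\delta=1/(2\max\{T_f,T_g\})$. Apply Lemma 2.2 to each frame, including the other frame in $\zeta$. For large $d$, with probability at least $9/10$, every point of the run has inner products of absolute value at most $\delta$ with all frame vectors not used in earlier answers.

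On this event, at the $k$th call to $h$, each later piece lies at least $2/T_h-2\delta\ge1/T_h$ below the $k$th chain piece. This includes the constant piece. By Lemma 2.1(b), the ideal answers are correct for both instances. The last vector of each frame is still unused at every point of the run, so at these points
$$F\ge(4+s-3)+(4-s-3)=2.$$
Since $\min F=-1$, none of them is a 1-solution.

One of the two stopping rules ends the ideal run with probability at least $1/2$. If it is the rule for $g$, then $N_g\ge T_g$ on instance I with probability at least $2/5$. Otherwise $N_f\ge T_f$ on instance II with probability at least $2/5$. Fixing suitable frames completes the proof. ∎

We close with two consequences. First, suppose that a method guarantees $K_f(\alpha'R_f)$ and $K_g(\beta'R_g)$ calls, plus logarithmic terms, with probability $2/3$ for all pairs of Euclidean norms of distortion at most $\kappa$, where $\alpha',\beta'\ge1$. Then $\alpha'\beta'>\kappa/5000^2$. Otherwise Theorem 5.1 with $\alpha=5000\alpha'$, $\beta=5000\beta'$, and large $r$ gives a contradiction. So (5.2) has the optimal order.

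Second, take $\nu_f=\nu_g$ and $\alpha=\beta=r/25$, and write $K=K_f(r)=K_g(r)$. In each instance, one function has complexity at most $2500$ in its own norm and the other has complexity $K$. On some instance, the first function is nevertheless called at least $K/2500$ times with probability at least $2/5$. A universal method applied to the sum needs only $O(K)$ gradients of each function, so in this case sliding gains at most a constant factor.

## 6. Conclusion

When both $L$ and $R$ are unknown, the calls to $g$ cannot be bounded in terms of $K_g$ alone under any dimension-independent budget for $f$ that depends only on $K_f$ and $K_g$. On the class $\mathcal P$ we determined the optimal trade-off up to absolute constants. It shows that the logarithmic number of function values in the first iteration of PFUGS is necessary. With two norms and unknown distances, the worst-case loss is governed by their distortion. Our lower bounds use high dimension and feasible queries, and the corresponding trade-offs in fixed dimension are not addressed here.

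## Appendix A. Deferred proofs

*Proof of Lemma 2.1.* For (a), evaluate the objective at the vertices of the simplex to get the lower bound, and drop the quadratic term to get the upper bound. For (b), $p_j\le1$ and (2.1) give $\mu\ge\ell_j(x)-\eta_j\ge\ell_i(x)$.

For (c) and (d), let $e=p(x)-p(y)$ and $\Delta=\nabla S(x)-\nabla S(y)=\sum_ie_i\nabla\ell_i$. Adding the optimality conditions of $p(x)$ and $p(y)$ gives
$$\sum_i\eta_ie_i^2\le\langle\Delta,x-y\rangle\le\|\Delta\|\,\|x-y\|.$$
By the Cauchy–Schwarz inequality, $\|\Delta\|^2\le\big(\sum_i\eta_ie_i^2\big)\sum_i\|\nabla\ell_i\|^2/\eta_i$. This proves (d).

For (c), put $\vartheta=2\nu/(1+\nu)$. Orthogonality, Hölder's inequality, and $\sum_ie_i^2\le2$ give
$$\|\Delta\|^2\le\sum_i\eta_i^\vartheta e_i^2\le2^{1-\vartheta}\big(\|\Delta\|\,\|x-y\|\big)^\vartheta.$$
Since $\vartheta/(2-\vartheta)=\nu$, we obtain $\|\Delta\|\le\sqrt2\,\|x-y\|^\nu$. Integration along the segment from $x$ to $y$ yields (1.2). ∎

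*Proof of Lemma 2.2.* Given $(\zeta,u_1,\dots,u_k)$, each $u_i$ with $i>k$ is uniform on the unit sphere of a subspace of dimension $d-k$. Its inner product with a fixed point of norm at most $\rho$ has second moment at most $\rho^2/(d-k)$. By Markov's inequality,
$$\Pr\big(k_j=k,\ |\langle u_i,x^{(j)}\rangle|>\delta\big)\le\Pr(k_j=k)\,\frac{\rho^2}{\delta^2(d-m)}.$$
Summing over $k<i$, and then over $i$ and $j$, completes the proof. ∎
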